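\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Limit Shapes of Disordered Schur Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Novak proved a quenched law of large numbers for the size of a partition sampled from a Schur measure with $N\times N$ CUE disorder, at fugacity $q=e^{-c/N}$. We obtain an explicit quenched limit shape for the whole diagram, whenever $N\to\infty$ and $q\to1$ at any rate. In the same generality we show that the largest part has Gumbel fluctuations, and we compute the overlap of two replicas. When $q^N$ tends to a limit less than $1$, the thermal and disorder fluctuations of exponential statistics of the shape are asymptotically Gaussian and independent.
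\end{abstract}

\maketitle

\section*{Introduction}

The CUE-Schur measure gives a partition $\lambda$ probability proportional to $q^{|\lambda|}|s_\lambda(U_N)|^2$, where $U_N$ is a Haar unitary matrix that is sampled once and then frozen. This disordered version of Okounkov's Schur measure \cite{Okounkov} was introduced by Novak \cite{Novak}. He proved that its free energy self-averages when $q=e^{-c/N}$ with $c>0$ fixed, and deduced the quenched law of large numbers $N^{-2}|\lambda|\to(1-e^{-c})/c^2$ \cite[Theorem 4.3]{Novak}. He also asked for the distribution of the largest part and for the overlap of two replicas.

We strengthen this law of large numbers from the area of the diagram to its entire shape, and we remove the restriction on the scaling. Write $q=e^{-1/L}$ and let $N,L\to\infty$ with no relation between them. We prove that the number of cells on the $j$th diagonal of $\lambda$ is
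\[
 \frac L2\left(q^{|j|}-q^{2N+j}\right)_+ +o(\min(N,L)),
\]
uniformly in $j$. Summing over $j$ recovers Novak's theorem. In his scaling our result holds almost surely, with error $N^{1/2+\delta}$ for any $\delta>0$. The hypothesis $q\to1$ cannot be dropped, since the diagram has bounded expected size when $q$ stays away from $1$.

We then answer the two questions, again for every rate at which $q\to1$. The largest parts form a Poisson process in the limit, so that $\lambda_1$ has Gumbel rather than Tracy--Widom fluctuations, and the overlap concentrates at an explicit value. We also show that at sites where the particle density is bounded away from $0$ and $1$, any $L^{1-\delta}$ occupation variables are asymptotically independent. Finally, when $N/L\to c\in(0,\infty]$, we prove a central limit theorem for exponential statistics of the shape, in which the sample and the environment contribute independent terms on the same scale.

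The shape cannot be read off by differentiating the free energy in $q$, so we work with the random correlation kernel. It is the reproducing kernel of the model space of a Blaschke product, and this product is a ratio of CUE characteristic polynomials. Averages of such ratios obey a determinantal identity found by Fyodorov and Strahov \cite{FS}, extended by Borodin, Olshanski and Strahov \cite{BOS}, and used for the CUE in \cite{CNN}. We turn the identity into a cumulant bound that is uniform in $N$. The outcome is an entrywise estimate on the kernel, Theorem \ref{thm:local}, which remains effective at the edge.

Schur measures with independent random positive parameters have been studied through growth models \cite{GTW} and domino tilings \cite{BPZ,Zografos}. The last two papers prove limit shape and fluctuation theorems in that setting. Our parameters lie on the unit circle and are strongly dependent, and the methods are different. We do not treat the Jack and Brownian variants of the model proposed in \cite{Novak}.

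\section{Schur Measures}

In this section $U$ is a fixed $N\times N$ unitary matrix with distinct eigenvalues $u_1,\dots,u_N$. Throughout the paper,
\[
 q=e^{-1/L},\qquad r=\sqrt q,\qquad M=\min(N,L),\qquad L\ge3.
\]

\subsection{Diagrams and particles}
The Schur measure on partitions with at most $N$ parts is
\[
 \P_N(\lambda)=\frac{q^{|\lambda|}}{Z_N}|s_\lambda(U)|^2,
 \qquad \log Z_N=\sum_{d\ge1}\frac{q^d}{d}|\Tr U^d|^2 .
\]
We write $\langle\cdot\rangle$, $\var$ and $\cov$ for mean, variance and covariance under $\P_N$. Let $\kappa(\lambda)=\{\lambda_i+N-i:1\le i\le N\}\subset\N_0$, and let $n_k$ be the indicator that $k\in\kappa(\lambda)$.

The \emph{profile} $h_\lambda(j)$, $j\in\Z$, is the number of cells of $\lambda$ whose column index minus row index equals $j$. It determines $\lambda$ and sums to $|\lambda|$. Counting the rows with $\lambda_i-i\ge j$ gives
\begin{equation}\label{eq:profile}
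 h_\lambda(j)=\sum_{k\ge N+j}n_k\quad(j\ge0),
 \qquad
 h_\lambda(j)=\sum_{0\le k<N+j}(1-n_k)\quad(j\le0).
\end{equation}

\subsection{The correlation kernel}
Let $V$ be the matrix with entries $V_{kj}=\sqrt{1-q}\,(r\bar u_j)^k$, where $k\ge0$ and $1\le j\le N$. By the bialternant formula, $\P_N(\lambda)$ is proportional to the squared modulus of the minor of $V$ with rows $\kappa(\lambda)$. Hence $\kappa(\lambda)$ is a determinantal process whose kernel is the orthogonal projection
\[
 K=V(V^*V)^{-1}V^*
\]
on $\ell^2(\N_0)$; see \cite{HKPV} for background. Since $\sum_{l\ne k}|K(k,l)|^2=K(k,k)(1-K(k,k))$, we have
\begin{equation}\label{eq:var}
 \begin{split}
 \var\Big(\sum_kg(k)n_k\Big)&=\frac12\sum_{k\ne l}|g(k)-g(l)|^2|K(k,l)|^2\\
 &\le2\sum_k|g(k)|^2K(k,k)(1-K(k,k)).
 \end{split}
\end{equation}

The next statement is the classical formula for the reproducing kernel of a model space \cite{GMR}. Put
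\[
 B(z)=\prod_{j=1}^N\frac{z-ru_j}{rz-u_j},
 \qquad
 W(z,w)=\frac{z^{-N}B(z)}{w^{-N}B(w)}.
\]

\begin{prop}\label{prop:kernel}
For distinct $z,w$ with $r<|z|,|w|<1/r$,
\[
 \sum_{k,l\ge0}K(k,l)z^kw^{-l}=\frac{1-(z/w)^NW(z,w)}{1-z/w}.
\]
\end{prop}

\begin{proof}
Identify $\ell^2(\N_0)$ with the Hardy space $H^2$. A function is orthogonal to the columns of $V$ exactly when it vanishes at all the points $ru_j$. So $I-K$ projects onto $BH^2$, which has the orthonormal basis $z^mB(z)$, $m\ge0$. As $\overline{B(1/\bar w)}=1/B(w)$, the generating function of $I-K$ is $B(z)B(w)^{-1}(1-z/w)^{-1}$ for $|z|<1<|w|$. This proves the formula in that range. It extends by analyticity because $K(k,l)=O(r^{k+l})$.
\end{proof}

\section{The Kernel with CUE Disorder}

From now on $U=U_N$ is Haar distributed. The symbols $\E$, $\|\cdot\|_p$ and $\cum$ denote expectation, $L^p$ norm and joint cumulant under Haar measure. Constants $C$ may change from line to line, but do not depend on $N$ or $L$.

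\subsection{Ratios}
Let $\chi(x)=\det(x-U)$. Set $\Lambda(x)=\chi(x)$ for $|x|<1$ and $\Lambda(x)=x^{-N}\chi(x)$ for $|x|>1$, so that
\begin{equation}\label{eq:ratio}
 z^{-N}B(z)=\frac{\Lambda(z/r)}{\Lambda(rz)},\qquad r<|z|<1/r.
\end{equation}
For $x,y$ off the unit circle define
\[
 \omega(x,y)=\begin{cases}x^N,&|x|<1<|y|,\\ x^{-N},&|y|<1<|x|,\\ 1,&\text{otherwise.}\end{cases}
\]
The following identity is known \cite{FS,BOS,CNN}, and we include a proof to fix the normalization. What matters for us is that $N$ enters the right side only through $\omega$, and that $|\omega|\le1$.

\begin{thm}\label{thm:ratios}
For distinct points $x_1,\dots,x_m,y_1,\dots,y_m$ off the unit circle,
\[
 \E\prod_{a=1}^m\frac{\Lambda(x_a)}{\Lambda(y_a)}
 =\det\left[\frac{\omega(x_a,y_b)}{x_a-y_b}\right]\Big/\det\left[\frac1{x_a-y_b}\right].
\]
\end{thm}

\begin{proof}
With $0\le k<N$, the Cauchy--Vandermonde determinant gives
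\[
 \det\begin{bmatrix}(x_a-y_b)^{-1}&x_a^k\\(u_j-y_b)^{-1}&u_j^k\end{bmatrix}
 =\det\left[\frac1{x_a-y_b}\right]\det[u_j^k]\prod_a\frac{\chi(x_a)}{\chi(y_a)}.
\]
Multiply by $\det[\bar u_j^k]/N!$ and average each $u_j$ over the circle. On the right, Weyl's formula produces the Haar expectation. On the left, the last $N$ rows are replaced by their Fourier coefficients of orders $0,\dots,N-1$, so the lower right block becomes the identity. Its Schur complement has entries $(x_a-y_b)^{-1}$ if $|y_b|<1$, and
\[
 \frac1{x_a-y_b}+\sum_{k=0}^{N-1}\frac{x_a^k}{y_b^{k+1}}=\frac{(x_a/y_b)^N}{x_a-y_b}
\]
if $|y_b|>1$. Rescaling rows and columns converts $\chi$ to $\Lambda$.
\end{proof}

\subsection{Expectations}
For $0<c\le\infty$ define
\[
 \Omega_c(t)=\tfrac12\left(e^{-|t|}-e^{-t-2c}\right)_+,\qquad t\in\R.
\]
This function vanishes for $t\le-c$ and has integral $1-e^{-c}$.

\begin{thm}\label{thm:mean}
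We have $\E K(k,l)=\delta_{kl}\rho(k)$, where
\[
 \rho(k)=\begin{cases}
 1-\dfrac{q^{N-k}+q^{N+k+1}}{1+q},&0\le k<N,\\[3mm]
 \dfrac{q^{k-N+1}(1-q^{2N})}{1+q},&k\ge N.
 \end{cases}
\]
Consequently the mean profile $\bar h(j)=\E\langle h_\lambda(j)\rangle$ satisfies
\[
 \bar h(j)=\frac{\Omega_{N/L}(j/L)}{\sinh(1/L)},
 \qquad
 \sum_j\bar h(j)=\frac{q(1-q^N)}{(1-q)^2}.
\]
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:ratios} with $x=(z/r,rw)$ and $y=(rz,w/r)$. Writing $\zeta=z/w$, we get
\begin{equation}\label{eq:EW}
 \E W(z,w)=\frac{(1-q)^2\zeta-q(q/\zeta)^N(1-\zeta)^2}{(1-q)^2\zeta-q(1-\zeta)^2}.
\end{equation}
The denominator is $(\zeta-q)(1-q\zeta)$, and for $q<|\zeta|<1/q$,
\[
 \frac{\zeta}{(\zeta-q)(1-q\zeta)}=\frac1{1-q^2}\sum_{m\in\Z}q^{|m|}\zeta^m.
\]
Therefore
\[
 \zeta^N\E W=q^N+\frac{(1-q)^2\zeta(\zeta^N-q^N)}{(\zeta-q)(1-q\zeta)}
 =q^N+\frac{1-q}{1+q}\sum_{m\ge1}\big(q^{|m-N|}-q^{m+N}\big)\zeta^m.
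\]
This depends only on $\zeta$ and equals $1$ at $\zeta=1$. By Proposition \ref{prop:kernel}, $\E K$ is diagonal and $\E K(k,k)$ is the sum of the coefficients with $m>k$. Summing geometric series gives $\rho$, and then \eqref{eq:profile} gives $\bar h$.
\end{proof}

We record three consequences of these formulas:
\begin{equation}\label{eq:bounds}
 \begin{gathered}
 \bar h(j)\le Mq^{|j|},\qquad \E\big[K(k,k)(1-K(k,k))\big]\le q^{|k-N|},\\
 \sum_k\E\big[K(k,k)(1-K(k,k))\big]\le2\bar h(0)\le2M.
 \end{gathered}
\end{equation}

\subsection{Cumulants}
Let $0<\varepsilon\le\frac12$. An \emph{elementary ratio at angle $\alpha$} is a random variable $(z^{-N}B(z))^{\pm1}$ with $\arg z=\alpha$ and $\big|\log|z|\big|\le(1-\varepsilon)/(2L)$. Its complex conjugate is again an elementary ratio at angle $\alpha$, since $\overline{B(z)}=1/B(1/\bar z)$. Put
\[
 D(\alpha)=\frac1{1+L|e^{i\alpha}-1|}.
\]

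\begin{thm}\label{thm:tree}
Let $Q_1,\dots,Q_m$ be elementary ratios at angles $\alpha_1,\dots,\alpha_m$. Partition $\{1,\dots,m\}$ into blocks $A_1,\dots,A_n$, and set
\[
 F_i=\prod_{a\in A_i}Q_a,\qquad D_{ij}=\max_{a\in A_i,\,b\in A_j}D(\alpha_a-\alpha_b).
\]
There is a constant $C$ depending only on $m$ such that
\[
 |\cum(F_1,\dots,F_n)|\le C\varepsilon^{-C}\sum_T\prod_{\{i,j\}\in T}D_{ij},
\]
where $T$ runs over the trees on $\{1,\dots,n\}$. For $n=1$ this means $|\E F_1|\le C\varepsilon^{-C}$. For $n=2$ the bound improves to $C\varepsilon^{-C}D_{12}^2$.
\end{thm}

\begin{proof}
By \eqref{eq:ratio}, $Q_a=\Lambda(x_a)/\Lambda(y_a)$, where $x_a,y_a$ lie within $3/(2L)$ of $e^{i\alpha_a}$ and at distance at least $\varepsilon/(4L)$ from the unit circle.

First we separate these points from one another. List them as $p_1,\dots,p_{2m}$ and replace $p_j$ by $p_j+jv$, where $v$ is complex and $|v|\le\tau=\varepsilon/(16mL)$. No point moves by more than $\varepsilon/(8L)$, so the cumulant is holomorphic in $v$ on a neighborhood of this disc. There are fewer than $2m^2$ numbers $|p_j-p_k|/|j-k|$ with $j<k$. Hence some $\tau'\in(0,\tau]$ is at distance at least $\tau/(8m^2)$ from all of them. When $|v|=\tau'$, the shifted points are at mutual distances at least $\tau/(8m^2)$. By the maximum principle it suffices to bound the cumulant for such $v$. We keep the names $x_a,y_a$ for the shifted points.

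Next we expand in connected graphs, as in the Mayer expansion. Theorem \ref{thm:ratios} and Cauchy's determinant formula give, for every $A\subset\{1,\dots,m\}$,
\begin{equation}\label{eq:mayer}
 \E\prod_{a\in A}\frac{\Lambda(x_a)}{\Lambda(y_a)}=\det[\gamma_{ab}]_{a,b\in A}\prod_{\substack{a,b\in A\\a<b}}(1+f_{ab}),
\end{equation}
where
\[
 \gamma_{ab}=\omega(x_a,y_b)\frac{x_a-y_a}{x_a-y_b},
 \qquad
 f_{ab}=\frac{(x_a-y_a)(x_b-y_b)}{(x_a-x_b)(y_b-y_a)}.
\]
We have $|x_a-y_a|\le4/L$. For $a\ne b$, the distance from $\{x_a,y_a\}$ to $\{x_b,y_b\}$ is at least
\[
 \max\left(\frac{\tau}{8m^2},\ |e^{i\alpha_a}-e^{i\alpha_b}|-\frac4L\right)\ge\frac{\varepsilon}{CL\,D(\alpha_a-\alpha_b)}.
\]
Hence $|\gamma_{aa}|\le1$, and for $a\ne b$,
\[
 |\gamma_{ab}|\le C\varepsilon^{-1}D(\alpha_a-\alpha_b),\qquad
 |f_{ab}|\le C\varepsilon^{-2}D(\alpha_a-\alpha_b)^2.
\]

Take $A$ to be a union of blocks. Expand \eqref{eq:mayer} as a sum over a permutation $\pi$ of $A$ and a graph $G$ on $A$, with weight
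\[
 \operatorname{sgn}(\pi)\prod_a\gamma_{a\pi(a)}\prod_{\{a,b\}\in G}f_{ab}.
\]
Call two blocks linked if $\pi$ maps an element of one into the other, or if $G$ has an edge between them. The weight factors over the connected components of the resulting graph on blocks. By the moment-cumulant relation, $\cum(F_1,\dots,F_n)$ is the sum of the weights of the pairs $(\pi,G)$ that connect all $n$ blocks.

For each such pair choose a spanning tree of the blocks. Each edge $\{i,j\}$ of the tree supplies its own factor of size at most $C\varepsilon^{-2}D_{ij}$, and every other factor is at most $C\varepsilon^{-2}$. This proves the first bound. If $n=2$, then either $G$ joins the two blocks, or $\pi$ crosses between them in both directions. In each case we gain $D_{12}^2$.
\end{proof}

Let $F_i(\theta)$ be obtained from $F_i$ by multiplying each of its arguments $z$ by $e^{i\theta}$.

\begin{cor}\label{cor:average}
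Let $Y_i=\frac1{2\pi}\int_{-\pi}^{\pi}F_i(\theta)e^{id_i\theta}\mathrm d\theta$ with $d_i\in\Z$. Then
\[
 |\cum(Y_1,\dots,Y_n)|\le C\varepsilon^{-C}\left(\frac{\log L}L\right)^{n-1},
\]
and the logarithm can be omitted for $n=2$. For every $1\le p<\infty$,
\[
 \|Y_i-\E Y_i\|_p\le C\varepsilon^{-C}L^{-1/2},\qquad C=C(m,p).
\]
\end{cor}

\begin{proof}
Integrate the tree bound one leaf at a time, using $\int_{-\pi}^\pi D\le C(\log L)/L$ and $\int_{-\pi}^\pi D^2\le C/L$. In particular, every joint cumulant of $Y_i$ and $\overline{Y_i}$ of order $n\ge2$ is at most $C\varepsilon^{-C}L^{-n/2}$. The moment-cumulant relation gives the last bound for even $p$, hence for all $p$.
\end{proof}

\subsection{Concentration of the kernel}
We can now prove the main estimate.

\begin{thm}\label{thm:local}
For every $1\le p<\infty$ there is a constant $C$ such that, for all $N\ge1$, $L\ge3$ and $k,l\ge0$,
\[
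 \|K(k,l)-\delta_{kl}\rho(k)\|_p\le C\,\frac{\log L}{\sqrt L}\,(2+t)^Ce^{-t},
 \qquad t=\frac{|k+l-2N|}{2L}.
\]
\end{thm}

\begin{proof}
Let $\varepsilon=1/(2+t)$, and choose $\sigma=\pm(1-\varepsilon)$ with $\sigma(k+l-2N)\ge0$. Put $z=e^{\sigma/(2L)+i(\theta+\phi)}$ and $w=e^{-\sigma/(2L)+i\theta}$. By Proposition \ref{prop:kernel},
\[
 K(k,l)-\E K(k,l)=\iint\frac{W(z,w)-\E W(z,w)}{z/w-1}\,z^{N-k}w^{l-N}\,\frac{\mathrm d\theta\,\mathrm d\phi}{(2\pi)^2}.
\]
Here $|z^{N-k}w^{l-N}|=e^{-(1-\varepsilon)t}\le e^{1-t}$. The denominator does not depend on $\theta$, and $|z/w-1|^{-1}\le CLD(\phi)$ because $|\sigma|\ge\frac12$. Apply Corollary \ref{cor:average} to the $\theta$ integral and Minkowski's inequality to the $\phi$ integral.
\end{proof}

When $L$ is very large compared with $N$, the particles are sparse and this estimate needs to be supplemented by a direct one. The next proposition combines the two. Define
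\[
 R=\frac L2(1-q^{2N}),\qquad X_k=\frac{k-N}L-\log R.
\]
The ratio $R/M$ is bounded above and below by positive constants, and
\begin{equation}\label{eq:edge}
 \rho(k)=\frac{2q}{1+q}\,\frac{e^{-X_k}}L\qquad(k\ge N).
\end{equation}

\begin{prop}\label{prop:uniform}
Let $N\to\infty$ and $q\to1$. Fix $x\in\R$ and let $J=\{k:X_k\ge x\}$. Put
\[
 \Delta=\sum_{k\ge0}\Big(1+\frac{|k-N|}L\Big)|K(k,k)-\rho(k)|.
\]
Then the three quantities
\[
 \frac{\Delta}{M},\qquad \sum_{k\in J}|K(k,k)-\rho(k)|,\qquad \sum_{k,l\in J}|K(k,l)|^2
\]
tend to zero in Haar probability.
\end{prop}

\begin{proof}
Since $R\to\infty$, eventually $J\subset[N,\infty)$. By \eqref{eq:edge}, $\sum_J\rho=O(1)$ and $\sum_J\rho^2=O(1/L)$. We split the sequence into two subsequences.

Suppose first that $L\le N^{7/4}$, so that $M\ge L^{4/7}$. Theorem \ref{thm:local} gives $\E\Delta\le C\sqrt L\log L=o(M)$. For $k,l\in J$ we have $t=\log R+(X_k+X_l)/2$, so
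\[
 \|K(k,l)-\delta_{kl}\rho(k)\|_2\le C\frac{(\log L)^C}{R\sqrt L}e^{-(X_k+X_l)/4},
\]
with $C$ depending on $x$. The expectations of the second and third quantities are therefore at most $C(\log L)^C\sqrt L/R$ and $C(\log L)^CL/R^2+C/L$. Both tend to zero.

Suppose now that $L>N^{7/4}$, so that $M=N$. Let $\eta=\|V^*V-I\|_{\HS}$. We have $\Tr V^*V=N$ and $(VV^*)(k,l)=(1-q)r^{k+l}\Tr U^{l-k}$. Using $\E|\Tr U^d|^2=\min(|d|,N)$ for $d\ne0$ \cite{DE}, we obtain
\begin{align*}
 \E\eta^2&=\frac{1-q}{1+q}\sum_{d\in\Z}q^{|d|}\,\E|\Tr U^d|^2-N\\
 &=\frac{1-q}{1+q}\sum_{|d|<N}(1-q^{|d|})(N-|d|)\le\frac{N^3}{L^2}\le N^{-1/2}.
\end{align*}
If $\eta<1$, then $(1+\eta)^{-1}VV^*\le K\le(1-\eta)^{-1}VV^*$ as operators, and $(VV^*)(k,k)=N(1-q)q^k$. On the other hand, $(1+q)\rho(k)$ equals $(1-q^{N-k})+q(1-q^{N+k})$ for $k<N$, and $2q^{k+1}\sinh(N/L)$ for $k\ge N$. So $\rho(k)=(1+O(N/L))N(1-q)q^k$ for all $k$, and
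\[
 \sup_k\left|\frac{K(k,k)}{\rho(k)}-1\right|\longrightarrow0
\]
in probability. As $\sum_k(1+|k-N|/L)\rho(k)=O(N)$, this handles the first two quantities.

For the third, the singular value decomposition of $V$ shows that $\|K-VV^*\|_{\HS}=\eta$. The restriction of $VV^*$ to $J\times J$ is a shifted copy of $q^{k_0}VV^*$, where $k_0=\min J$ and $q^{k_0}=O(1/N)$. Thus the restriction of $K$ has Hilbert--Schmidt norm at most $\eta+C(\sqrt N+\eta)/N$.
\end{proof}

\section{Quenched Limit Laws}

We say that an observable $G_N$ tends to zero in \emph{quenched probability} if, for every $\delta>0$, the random variable $\P_N(|G_N|>\delta)$ tends to zero in Haar probability. This is the mode of convergence in \cite[Theorem 4.3]{Novak}.

\subsection{The limit shape}
We measure the distance from $\lambda$ to the predicted shape by
\[
 d(\lambda)=\sup_{j\in\Z}\big|h_\lambda(j)-L\Omega_{N/L}(j/L)\big|
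 +\frac1L\sum_{j\in\Z}\big|h_\lambda(j)-L\Omega_{N/L}(j/L)\big|.
\]
The predicted profile has height $R$, which is of order $M$, and area of order $LM$.

\begin{thm}\label{thm:shape}
\textup{(i)} If $N\to\infty$ and $q\to1$, then in quenched probability
\[
 \frac{d(\lambda)}M\longrightarrow0
 \qquad\text{and}\qquad
 \frac{|\lambda|}{L^2(1-q^N)}\longrightarrow1.
\]

\textup{(ii)} If $q=e^{-c/N}$ with $c>0$ fixed, then for all $\delta,A>0$,
\[
 \E\,\P_N\big(d(\lambda)>N^{1/2+\delta}\big)=O(N^{-A}).
\]
Hence, under any coupling of the pairs $(U_N,\lambda)$ for different $N$, almost surely $d(\lambda)\le N^{1/2+\delta}$ for all large $N$, and
\[
 |\lambda|=\frac{1-e^{-c}}{c^2}N^2+O(N^{3/2+\delta}).
\]
\end{thm}

\begin{proof}
By Theorem \ref{thm:mean}, replacing $L\Omega_{N/L}(j/L)$ by $\bar h(j)$ changes $d(\lambda)$ by $O(1)$. We make this replacement.

(i) A site $k$ contributes to at most $|k-N|+1$ of the sums \eqref{eq:profile}. Therefore
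\[
 \sup_j|\langle h_\lambda(j)\rangle-\bar h(j)|\le\Delta,
 \qquad
 \frac1L\sum_j|\langle h_\lambda(j)\rangle-\bar h(j)|\le\Delta,
\]
and $\Delta=o(M)$ in probability by Proposition \ref{prop:uniform}. By \eqref{eq:profile}, \eqref{eq:var} and \eqref{eq:bounds},
\[
 \E\var h_\lambda(j)\le2\bar h(j)\le2Mq^{|j|}.
\]
So $L^{-1}\sum_j|h_\lambda(j)-\langle h_\lambda(j)\rangle|$ has overall mean $O(\sqrt M)$. This controls the sum in $d(\lambda)$.

For the supremum, fix $\delta>0$. Both $h_\lambda$ and $\bar h$ are monotone on each side of $0$. Also $\bar h$ is bounded by $M$ and has increments at most $1$. For large $M$ we can thus choose $O(1/\delta)$ integers, including $0$, such that $\bar h$ changes by at most $\delta M$ between neighbors and is at most $\delta M$ at the two extreme ones. By Chebyshev's inequality and the bound on $\Delta$, we have $|h_\lambda-\bar h|\le\delta M$ at all these integers with probability tending to one. Monotonicity then gives $\sup|h_\lambda-\bar h|\le2\delta M$. The statement about $|\lambda|$ follows from the formula for $\sum_j\bar h(j)$.

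(ii) Theorem \ref{thm:local} gives $\|\Delta\|_p=O(\sqrt N\log N)$ for every $p$. Hence $\Delta\le N^{(1+\delta)/2}$ with probability $1-O(N^{-A})$. Given $U$, the number of particles in any set is distributed as a sum of at most $N$ independent Bernoulli variables, because $K$ is Hermitian of rank $N$ \cite[Theorem 7]{HKPV}. Hoeffding's inequality gives
\[
 \P_N\big(|h_\lambda(j)-\langle h_\lambda(j)\rangle|>N^{(1+\delta)/2}\big)\le2e^{-2N^\delta}.
\]
Take a union bound over $-N\le j\le j_0=\lceil N\log^2N\rceil$. Outside this range $h_\lambda$ vanishes, except on an event of overall probability at most $\bar h(j_0)\le Ne^{-c\log^2N}$, and the sum of $\bar h$ is $o(1)$. So $d(\lambda)=O(N^{(1+\delta)/2}\log^2N)$ with probability $1-O(N^{-A})$. The almost sure statements follow from the Borel--Cantelli lemma.
\end{proof}

If $N/L\to c\in(0,\infty]$, the theorem says that the boundary of the diagram, scaled by $1/L$, converges to the curve
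\[
 2\min(a,b)=e^{-|a-b|}-e^{b-a-2c},\qquad a,b\ge0,
\]
where $a$ is the column coordinate and $b$ the row coordinate. If $N/L\to0$, then $N^{-1}h_\lambda(\lfloor tL\rfloor)\to e^{-t}$ for $t>0$. If $q$ stays away from $1$, then $\E\langle|\lambda|\rangle$ is bounded by Theorem \ref{thm:mean}, and there is no macroscopic shape.

Averaging the weights over $U$ before normalizing gives instead the annealed measure proportional to $q^{|\lambda|}$. With no constraint on the number of rows, its limit profile is Vershik's $\log(1+e^{-|t|})$ \cite{Vershik}. The quenched profile for $c=\infty$ is $\frac12e^{-|t|}$, so the disorder changes the shape at leading order.

\subsection{The largest parts}
Although the shapes differ, the largest part has the same type of limit law as in the Erd\H os--Lehner theorem for uniform partitions \cite{EL}.

\begin{thm}\label{thm:edge}
Let $N\to\infty$ and $q\to1$. The law under $\P_N$ of the point process
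\[
 \left\{\frac{\lambda_i-i}L-\log R:\ 1\le i\le N\right\},\qquad R=\frac L2(1-q^{2N}),
\]
converges in Haar probability to the law of the Poisson process with intensity $e^{-x}\mathrm dx$. For fixed $m\ge1$ and $x\in\R$,
\[
 \P_N\big(\lambda_m\le L(\log R+x)\big)\longrightarrow e^{-e^{-x}}\sum_{i=0}^{m-1}\frac{e^{-ix}}{i!}
\]
in Haar probability.
\end{thm}

\begin{proof}
The points are the $X_k$ with $k\in\kappa(\lambda)$. Let $f\ge0$ be bounded, have finitely many discontinuities, and vanish on a left half-line. Put $g(k)=1-e^{-f(X_k)}$ and $T=\sqrt gK\sqrt g$. Then
\[
 \big\langle e^{-\sum_kf(X_k)n_k}\big\rangle=\det(I-T).
\]
The eigenvalues of $T$ lie in $[0,1]$, where $0\le e^{-y}-(1-y)\le y^2/2$. Hence
\[
 |\det(I-T)-e^{-\Tr T}|\le\tfrac12\Tr T^2.
\]
Proposition \ref{prop:uniform} shows that $\Tr T^2$ and $\Tr T-\sum_kg(k)\rho(k)$ tend to zero in probability. By \eqref{eq:edge},
\[
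 \sum_kg(k)\rho(k)\longrightarrow\int_\R(1-e^{-f(y)})e^{-y}\mathrm dy.
\]
So the Laplace functional converges to that of the Poisson process. Taking multiples of the indicator of $(x,\infty)$ for $f$ shows that the number of points above $x$ is asymptotically Poisson with mean $e^{-x}$. Since $m/L\to0$ and the limit is continuous in $x$, the last assertion follows.
\end{proof}

In particular, for $q=e^{-c/N}$ the quenched law of
\[
 \frac{c\lambda_1}N-\log N-\log\frac{1-e^{-2c}}{2c}
\]
converges in Haar probability to the standard Gumbel law. The centering does not depend on the environment.

\subsection{Overlaps}
Let $\lambda,\mu$ be independent samples from $\P_N$ in the same environment. We can compare them as diagrams or as particle configurations.

\begin{thm}\label{thm:overlap}
Let $N\to\infty$ and $q\to1$. In quenched probability, $|\lambda\cap\mu|/|\lambda|\to1$ and
\[
 N-|\kappa(\lambda)\cap\kappa(\mu)|=\frac{3L}4(1-q^{2N})-\frac N2q^{2N}+o(M).
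\]
In particular, for $q=e^{-c/N}$ with $c>0$ fixed,
\[
 \frac{|\kappa(\lambda)\cap\kappa(\mu)|}N\longrightarrow1+\frac{e^{-2c}}2-\frac{3(1-e^{-2c})}{4c}.
\]
\end{thm}

\begin{proof}
The first claim follows from Theorem \ref{thm:shape}, because $h_{\lambda\cap\mu}=\min(h_\lambda,h_\mu)$.

Let $G=N-\sum_kn_k(\lambda)n_k(\mu)$. Then $\langle G\rangle=\sum_kK(k,k)(1-K(k,k))$, which is within $\Delta$ of $\sum_k\rho(k)(1-\rho(k))$. For $k\ne l$ we have $0\le\langle n_kn_l\rangle\le\langle n_k\rangle\langle n_l\rangle$, so the products $n_k(\lambda)n_k(\mu)$ have nonpositive covariances. Thus $\var G\le2\langle G\rangle$, and $\E\var G\le4M$ by \eqref{eq:bounds}.

It remains to evaluate the deterministic sum. Put $c=N/L$. Let $p(k)=\rho(k)$ for $k\ge N$ and $p(k)=1-\rho(k)$ for $k<N$. Then $p(k)=(1+O(1/L))|\Omega_c'((k-N)/L)|$, with derivatives taken from the right. The total variation of $(\Omega_c')^2$ is bounded uniformly in $c$. Hence
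\begin{align*}
 \sum_kp(k)&=2\bar h(0)=L(1-e^{-2c})+O(1),\\
 \sum_kp(k)^2&=L\int_\R(\Omega_c')^2+O(1)=L\left(\frac{1-e^{-2c}}4+\frac{ce^{-2c}}2\right)+O(1).
\end{align*}
Subtracting gives the result.
\end{proof}

\subsection{Local statistics}
The kernel $K$ is a projection for every $U$, but in the bulk its off-diagonal mass is spread over many sites. As a result the repulsion between particles cannot be detected on sets of size $L^{1-\delta}$.

\begin{thm}\label{thm:bulk}
Fix $0<\delta<\frac12$ and $A>0$, and let $\mathcal B=\{k:\delta\le\rho(k)\le1-\delta\}$. With Haar probability $1-O(L^{-A})$, uniformly in $N$, the following holds for all $S\subset\mathcal B$ with $|S|\le L^{1-\delta}$ simultaneously. Under $\P_N$, the law of $(n_k)_{k\in S}$ is within total variation distance $L^{-\delta/4}$ of the law of independent Bernoulli variables with means $\rho(k)$.
\end{thm}

\begin{proof}
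We may assume that $L$ is large. Let $E=K-\E K$. Theorem \ref{thm:mean} gives $|\mathcal B|=O(L)$. By Theorem \ref{thm:local} with $p$ large and a union bound, with probability $1-O(L^{-A})$ we have $|E(k,l)|\le\tau=L^{-1/2+\delta/8}$ for all $k,l\in\mathcal B$.

For $T\subset S$, expansion in principal minors gives
\[
 \Big\langle\prod_{k\in T}(n_k-\rho(k))\Big\rangle=\det[E(k,l)]_{k,l\in T}.
\]
These products form an orthogonal basis for the Bernoulli law. By Parseval's identity and Hadamard's inequality, the $\chi^2$ divergence from that law is
\begin{align*}
 \sum_{\emptyset\ne T\subset S}\frac{|\det[E(k,l)]_{k,l\in T}|^2}{\prod_{k\in T}\rho(k)(1-\rho(k))}
 &\le\sum_{m\ge1}\binom{|S|}m\Big(\frac{2m\tau^2}\delta\Big)^m\\
 &\le\sum_{m\ge1}\Big(\frac{2e|S|\tau^2}\delta\Big)^m=O(L^{-3\delta/4}).
\end{align*}
The total variation distance is at most the square root of this.
\end{proof}

\section{Fluctuations of the Shape}

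In this section $L\to\infty$ and $N/L\to c\in(0,\infty]$. We study the transform
\[
 S(s)=\sum_{j\in\Z}h_\lambda(j)e^{sj/L},\qquad|s|<\tfrac12,
\]
which determines $\lambda$ and satisfies $S(0)=|\lambda|$. Its fluctuation splits into a thermal part and a disorder part,
\[
 \Theta_N(s)=\frac{S(s)-\langle S(s)\rangle}{L^{3/2}},
 \qquad
 \Xi_N(s)=\frac{\langle S(s)\rangle-\E\langle S(s)\rangle}{L^{3/2}}.
\]

\subsection{Convergence of covariances}
Put $W_s(\theta)=W(e^{i\theta+s/(2L)},e^{i\theta-s/(2L)})$, and let $Y(s)$ be its average over $\theta$. For $0<s<1$, equation \eqref{eq:EW} gives
\[
 \E W_s(\theta)\longrightarrow\psi(s)=\frac{1-s^2e^{-c(1+s)}}{1-s^2}.
\]
For $0<s,s'<\frac12$ and real $x\ne0$, Theorem \ref{thm:ratios} gives
\[
 \E\big[W_s(\theta+x/L)W_{s'}(\theta)\big]\longrightarrow
 \Psi(s,s';x)=\det\left[\frac{\omega_{ab}}{\xi_a-\xi'_b}\right]\Big/\det\left[\frac1{\xi_a-\xi'_b}\right].
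\]
The left side does not depend on $\theta$. The determinants are $4\times4$, with
\begin{align*}
 \xi&=\left(ix+\tfrac{1+s}2,\ ix-\tfrac{1+s}2,\ \tfrac{1+s'}2,\ -\tfrac{1+s'}2\right),\\
 \xi'&=\left(ix+\tfrac{1-s}2,\ ix-\tfrac{1-s}2,\ \tfrac{1-s'}2,\ -\tfrac{1-s'}2\right).
\end{align*}
Here $\omega_{ab}=1$ if $a+b$ is even, and $\omega_{ab}=\exp((-1)^ac\,\xi_a)$ if $a+b$ is odd. All exponentials containing $c$ are read as zero when $c=\infty$. Define
\begin{align*}
 \mathcal T(s,s')&=\frac1{ss'}\left(\frac{\psi(s+s')}{s+s'}-\frac1{2\pi}\int_\R\frac{\Psi(s,s';x)}{x^2+(s+s')^2/4}\,\mathrm dx\right),\\
 \mathcal D(s,s')&=\frac1{2\pi(ss')^2}\int_\R\big(\Psi(s,s';x)-\psi(s)\psi(s')\big)\,\mathrm dx.
\end{align*}
Covariances of complex variables are taken to be bilinear.

\begin{prop}\label{prop:cov}
The functions $\mathcal T$ and $\mathcal D$ extend holomorphically to $|s|,|s'|<\frac12$. On this domain,
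\[
 \E\big|\cov(\Theta_N(s),\Theta_N(s'))-\mathcal T(s,s')\big|\to0,
 \qquad
 \E[\Xi_N(s)\Xi_N(s')]\to\mathcal D(s,s').
\]
All joint cumulants of $\Xi_N$ of order at least three tend to zero.
\end{prop}

\begin{proof}
Write $\zeta=e^{s/L}$ and $\zeta'=e^{s'/L}$. By \eqref{eq:profile} and $\sum_kn_k=N$, up to an additive nonrandom constant we have
\begin{equation}\label{eq:linear}
 S(s)=\sum_kg_s(k)n_k,\qquad g_s(k)=\zeta\,\frac{\zeta^{k-N}-1}{\zeta-1},
\end{equation}
and $|g_s(k)|\le|k-N|e^{|s||k-N|/L}$. Extend $K$ by the identity on the negative integers. Proposition \ref{prop:kernel} then reads
\begin{equation}\label{eq:extended}
 \sum_{k,l\in\Z}K(k,l)z^{k-N}w^{N-l}=\frac{W(z,w)}{z/w-1},\qquad r<|w|<|z|<1/r.
\end{equation}

\emph{The disorder part.} Extracting the diagonal in \eqref{eq:extended} and continuing analytically in $s$ gives
\[
 \Xi_N(s)=L^{-3/2}\frac{\zeta}{(\zeta-1)^2}\big(Y(s)-\E Y(s)\big),\qquad0<|s|<1.
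\]
By Corollary \ref{cor:average}, $\cum(\Xi_N(s_1),\dots,\Xi_N(s_n))$ is $O(1)$ for $n=2$ and $O(L^{1-n/2}\log^{n-1}L)$ for $n\ge3$, when all $|s_i|=\frac12$. The maximum principle gives the same bounds for $|s_i|\le\frac12$. For $0<s,s'<\frac12$, rotation invariance gives
\[
 L\cum(Y(s),Y(s'))=\frac1{2\pi}\int_{-\pi L}^{\pi L}\cum\big(W_s(x/L),W_{s'}(0)\big)\,\mathrm dx.
\]
The integrand is $O((1+x^2)^{-1})$ by Theorem \ref{thm:tree}. Dominated convergence yields the limit $\mathcal D(s,s')$.

\emph{The thermal part.} Let $0<s,s'<\frac12$. The covariance of $\sum_k\zeta^{k-N}n_k$ and $\sum_k\zeta'^{\,k-N}n_k$ is
\[
 \sum_k(\zeta\zeta')^{k-N}K(k,k)-\sum_{k,l}\zeta^{k-N}\zeta'^{\,l-N}|K(k,l)|^2.
\]
We may sum over $\Z$, as the contributions of negative sites cancel. Apply Parseval's identity to \eqref{eq:extended} with $z=e^{s/(2L)+i(\theta+\phi)}$ and $w=e^{-s'/(2L)+i\theta}$. Since $|W(z,w)|^2=W_s(\theta+\phi)W_{s'}(\theta)$, the covariance equals
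\[
 \frac{Y(s+s')}{e^{(s+s')/L}-1}-\iint\frac{W_s(\theta+\phi)W_{s'}(\theta)}{|e^{(s+s')/(2L)+i\phi}-1|^2}\,\frac{\mathrm d\theta\,\mathrm d\phi}{(2\pi)^2}.
\]
By Theorem \ref{thm:tree} and Corollary \ref{cor:average}, both $Y(s+s')$ and the $\theta$ average of the last numerator have bounded mean and standard deviation $O(L^{-1/2})$, uniformly in $\phi$. Substitute $\phi=x/L$. The reciprocal of the last denominator is $O(L^2/(1+x^2))$ and is asymptotic to $L^2/(x^2+(s+s')^2/4)$. So the covariance, divided by $L$, converges in mean to $ss'\mathcal T(s,s')$. As $\zeta/(\zeta-1)\sim L/s$, the claim follows for these $s,s'$.

\emph{Extension.} Realize all the $U_N$ on one probability space. By \eqref{eq:var}, \eqref{eq:bounds} and the bound on $g_s$, the map $(s,s')\mapsto\cov(\Theta_N(s),\Theta_N(s'))$ is holomorphic on $|s|,|s'|<\frac12$ with values in the Banach space of integrable random variables. The same bounds show that it is locally bounded, uniformly in $N$. We showed above that $\E[\Xi_N(s)\Xi_N(s')]$ is uniformly bounded too. By Vitali's theorem, a locally bounded sequence of Banach-valued holomorphic functions on a disc that converges on an interval converges locally uniformly \cite[Theorem 2.1]{AN}. Apply it in each variable in turn.
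\end{proof}

\subsection{The central limit theorem}

\begin{thm}\label{thm:clt}
Let $L\to\infty$ and $N/L\to c\in(0,\infty]$. In the sense of finite-dimensional distributions on $-\frac12<s<\frac12$:
\begin{enumerate}
\item the law of $\Theta_N$ under $\P_N$ converges in Haar probability to that of the centered Gaussian process with covariance $\mathcal T$;
\item $\Xi_N$ converges in distribution to the centered Gaussian process with covariance $\mathcal D$;
\item under the joint law of $(U_N,\lambda)$, the two processes converge jointly, and their limits are independent.
\end{enumerate}
\end{thm}

\begin{proof}
Part (2) follows from Proposition \ref{prop:cov} by the method of moments. Part (3) follows from (1) and (2) by conditioning on $U_N$, because the limit law in (1) is nonrandom.

For (1), let $g$ be a real linear combination of the $g_s$, and put $G=L^{-3/2}\sum_kg(k)(n_k-\langle n_k\rangle)$. Let $g_A$ be the restriction of $g$ to $|k-N|\le AL$, and define $G_A$ accordingly. By \eqref{eq:var} and \eqref{eq:bounds}, $\E\var(G-G_A)\to0$ as $A\to\infty$, uniformly in $N$.

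For fixed $A$ we use Soshnikov's cumulant argument \cite{Soshnikov}. The $n$th cumulant of $\sum_kg_A(k)n_k$ under $\P_N$ is a linear combination, with coefficients depending only on $n$, of the traces
\[
 \Tr\big(g_A^{m_1}K\cdots g_A^{m_p}K\big),\qquad m_i\ge1,\quad m_1+\dots+m_p=n.
\]
Each operator here has rank at most $2AL+1$ and norm $O(L^n)$. So the $n$th cumulant of $G_A$ is $O(L^{1-n/2})$ for $n\ge2$, uniformly in $U$. By the method of moments, $\langle e^{iG_A}\rangle-e^{-\var(G_A)/2}\to0$ uniformly in $U$. Letting $A\to\infty$ gives
\[
 \E\big|\langle e^{iG}\rangle-e^{-\var(G)/2}\big|\longrightarrow0,
\]
and Proposition \ref{prop:cov} identifies the limit of $\var G$.
\end{proof}

At $s=0$, the identity $\var|\lambda|=\sum_ddq^d|\Tr U^d|^2$ gives
\[
 \mathcal T(0,0)=\int_0^\infty te^{-t}\min(t,c)\,\mathrm dt,
\]
which is $2-(2+c)e^{-c}$ for finite $c$ and $2$ for $c=\infty$. For $q=e^{-c/N}$, the case $s=0$ of part (1) already follows from \cite[Proposition 4.2]{Novak}. The case $s=0$ of part (2) concerns a CUE pair statistic of the kind studied in \cite{ASS}.

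\end{document}
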